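# When does variance-reduced evolution need recombination?

Claude

*Autonomous unpublished manuscript*

**Zeroth-order variance reduction applies one perturbation to two different solutions, which in evolutionary terms is recombination. We ask whether mutation and selection alone can do as well. For nonconvex problems with smooth sample functions, we determine the cost of finding an $\epsilon$-stationary point in dimension $n$ by Gaussian mutation and arbitrary fitness-based selection, with unlimited population size and data reuse. Up to logarithmic factors, this cost is $\min\{n\epsilon^{-4},\ n\epsilon^{-3}+n^2\epsilon^{-2}\}$, whereas with two-parent recombination it is $\Theta(n\epsilon^{-3})$. Recombination is therefore dispensable for $n\lesssim\epsilon^{-1}$, and no variance reduction is possible without it for $n\gtrsim\epsilon^{-2}$. The upper bound comes from a variance reduction method that never reuses a perturbation. The lower bound comes from noise that offspring inherit from their parents.**

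Suppose that we seek a point with $\|\nabla f(x)\|\le\epsilon$ for

$$f(x)=\mathbb E_{\xi\sim\mathcal D}[F(x;\xi)],\qquad x\in\mathbb R^n, \tag{1}$$

and can observe only the values $F(x;\xi)$. Stochastic gradient descent with Gaussian smoothing uses $O(n\epsilon^{-4})$ evaluations [1]. When every sample function is smooth, recursive variance reduction lowers this to $O(n\epsilon^{-3})$ [2]. The Population-based Variance-Reduced Evolution (PVRE) of Pei et al. [3] attains that rate, up to logarithms, with a population of Gaussian perturbations.

PVRE depends on *perturbation reuse*. Having created an offspring $y=x_t+\eta_tv$, it also evaluates

$$x_{t-1}+\eta_{t-1}v=x_{t-1}+\frac{\eta_{t-1}}{\eta_t}(y-x_t).$$

This point has three parents, and the formula is the variation operator of differential evolution [4]. Is such an operator necessary? An algorithm restricted to mutation may still keep all its ancestors, evaluate them on any data, and select parents by any rule. These freedoms might make up for the loss.

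We show that the answer depends on the dimension. There are two main contributions: 1) a mutation-only method of cost $\tilde O(n\epsilon^{-3}+n^2\epsilon^{-2})$, which uses data samples to align the unrelated perturbations drawn at different parents; and 2) a lower bound for *all* mutation-only algorithms, which matches the better of this method and plain minibatch selection up to logarithms. In high dimension the lower bound is $\Omega(n\epsilon^{-4})$, with no logarithmic loss, on instances that satisfy every assumption of [3].

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $c,C$ for positive absolute constants. For a function $\phi$ of the data, $P\phi$ is its mean under $\mathcal D$ with the history of the run held fixed, and $P_{\mathcal B}\phi$ is its average over a batch $\mathcal B$. A function is $A$-smooth if its gradient is $A$-Lipschitz.

## Preliminaries and assumptions

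### Mutation and recombination

Our model is a continuous, stochastic counterpart of the unbiased black-box model of Lehre and Witt [5].

**Definition 1** (*Evolutionary algorithm*). The population starts with the single individual $0$. The samples $\xi_1,\xi_2,\dots$ are independent draws from $\mathcal D$. Each of the following operations costs one unit.

- *Evaluation:* choose an individual $x$ and an index $j$, and observe $F(x;\xi_j)$.
- *Mutation:* choose an individual $x$ and $r>0$, and add $x+rv$ to the population, where $v\sim\mathcal N(0,I_n)$ is fresh.
- *Recombination:* choose individuals $x,x'$ and $\lambda\in\mathbb R$, and add $x+\lambda(x'-x)$.

Individuals are addressed by labels. Decisions may depend on all earlier decisions, observed values and private randomness, but coordinates are never revealed. The output is an individual. An algorithm is *mutation-only* if it does not use recombination.

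If every offspring is evaluated, the cost is at most twice the number of evaluations.

### Gaussian matrices

**Proposition 1** ([6]). *Let a $p\times q$ matrix, $p\ge q$, have independent standard Gaussian entries. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt q+t$ of $\sqrt p$.*

Let $v_1,\dots,v_N$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\mu\le n$. A union bound over subsets shows that, with probability at least $1-2e^{-n}$,

$$\Big\|\sum_{e\in S}r_ev_e\Big\|^2\le C(n+\mu\log N)\sum_{e\in S}r_e^2\quad\text{for all }|S|\le\mu\text{ and all real }r_e. \tag{2}$$

### Assumptions

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every $F(\cdot;\xi)$ is $L$-smooth.

**Assumption 3.** For all $x$, $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)\|^2\le\sigma^2$.

These are the assumptions of [3], with the bounds on the variance and on $\|\nabla f\|$ merged into one. Let $N_{\rm mut}$ be the least budget with which a mutation-only algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every such instance. Define $N_{\rm rec}$ likewise, with recombination allowed. Put

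$$T=\Delta L/\epsilon^2,\qquad s=\sigma/\epsilon,\qquad\Lambda=\log(e+nT).$$

Replacing $F(x;\xi)$ by $(L/\epsilon^2)F(\epsilon x/L;\xi)$, we take $L=\epsilon=1$, $\Delta=T$ and $\sigma=s$ from now on. We work in the regime

$$n\ge C_0\Lambda^2,\qquad C_0\Lambda^3\le s\le T/C_0, \tag{3}$$

where the absolute constant $C_0$ is chosen after all others.

## Variance reduction by mutation alone

The lemmas of this section are proved in Appendix A.

### Selection on a surrogate

A *selection step* with surrogate $\hat f$ and radius $r$ mutates the parent $x$. The next parent $x^+$ is the offspring if its $\hat f$-value is smaller, and is $x$ otherwise.

**Lemma 1** (*Progress of selection*). *If $\hat f$ is $A$-smooth and is fixed before the mutation, then*

$$\mathbb Ef(x^+)\le f(x)-\frac r3\|\nabla f(x)\|+r\|\nabla\hat f(x)-\nabla f(x)\|+(1+A)nr^2.$$

A fresh minibatch of order $s^2$ is an adequate surrogate. We will build one from only $\tilde O(n+s)$ weighted samples.

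### Private frames and reference samples

Fix a small absolute constant $\gamma\in(0,1)$. The constants in Lemmas 2 and 3 do not depend on it. Set

$$h=\lceil\log_2s\rceil,\quad\beta=\frac1{10h},\quad p=600h^2n,\quad m=\lceil20p\Lambda\rceil,\quad\eta=\frac\gamma{pm},\quad K=\Big\lceil\frac{\Lambda^2(m+s)}{\gamma^2}\Big\rceil .$$

The method has levels $j=0,\dots,h$. Level $j$ is rebuilt every $q_j=2^{h-j}$ generations, at the current parent $z_j$. A rebuild draws three fresh batches $\mathcal B_j^1,\mathcal B_j^2,\mathcal B_j^3$ of size $k_j=Kq_j$. It also creates $p$ mutants $z_j+\eta v_l$, which define

$$a_j(\xi)=\Big(\frac{F(z_j+\eta v_l;\xi)-F(z_j;\xi)}{\eta\sqrt p}\Big)_{l\le p}\in\mathbb R^p .$$

Write $X_j(\xi)=\nabla F(z_j;\xi)$, and let $V_j$ have rows $v_l^\top/\sqrt p$. Then $a_j\approx V_jX_j$. The algorithm thus sees sample gradients, but in an unknown frame that changes from parent to parent.

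To relate two frames we retain a few samples. Start with $W=I_p$ and $S_j=\emptyset$, and scan $\mathcal B_j^2$. Whenever $a=a_j(\xi)$ satisfies $a^\top W^{-1}a>1$ and $\|a\|\le k_js$, add $\xi$ to $S_j$ and add $aa^\top$ to $W$. With the final $W$, define the *covered set*, the *outliers* and the *references* by

$$E_j=\{\xi:a_j(\xi)^\top W^{-1}a_j(\xi)\le1\},\qquad O_j=\mathcal B_j^3\setminus E_j,\qquad R_j=\mathcal B_j^3\cup\bigcup_{i\le j}(S_i\cup O_i).$$

The samples kept from large batches represent rare data that a small batch would miss.

Appendix A specifies failure events of total probability at most $1/20$. In the analysis the run stops at the first failure, and quantities created afterwards count as zero in expectations.

**Lemma 2** (*References control the distribution*). *Each rebuild satisfies $\mathbb E|R_j|\le Ck_j$ and $\mathbb EP(E_j^c)\le2m/k_j$. Moreover, there is a random variable $\Gamma_j\ge0$ with $\mathbb E\Gamma_j\le C\gamma/h$ and the following property. For every matrix $Z$ with $n$ columns and $\|Z\|\le1$, setting $t=\max_{\xi\in R_j}\|ZX_j(\xi)\|$,*

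$$P\big[\|ZX_j\|^2\mathbf 1_{E_j}\big]\le C(t^2+\gamma^2),\qquad\big\|P\big[ZX_j\mathbf 1_{E_j^c}\big]\big\|\le\Gamma_j\Big(1+\frac t{q_j}\Big).$$

### Tracking the gradient across frames

Let $d_0=P_{\mathcal B_0^1}a_0$. For $j\ge1$, let $M_j$ be the $p\times p$ matrix of least Frobenius norm such that

$$\|M_j\|\le1+3\beta,\qquad\|a_j(\xi)-M_ja_{j-1}(\xi)\|\le2q_{j-1}\quad\text{for all }\xi\in R_{j-1}. \tag{4}$$

The method halts if no such matrix exists. Otherwise it sets

$$d_j=M_jd_{j-1}+P_{\mathcal B_j^1}\big[(a_j-M_ja_{j-1})\mathbf 1_{E_{j-1}}\big]. \tag{5}$$

The fitted matrix $M_j$ takes the place of perturbation reuse. Since $d_h$ is known only in a private frame, the method cannot step along it. It converts $d_h$ into a fitness function instead.

> **Algorithm 1.** Start from the parent $0$. In each generation $t=0,\dots,\lceil T/\gamma^2\rceil-1$:
>
> 1. For $j=0,\dots,h$ in this order, rebuild level $j$ and compute $d_j$ if $q_j$ divides $t$.
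> 2. Choose weights $\alpha$ minimizing $\big\|\sum_{\xi\in R_h}\alpha_\xi a_h(\xi)-d_h\big\|+\gamma\|\alpha\|_1$.
> 3. Make $n$ selection steps with $\hat f=\sum_{\xi\in R_h}\alpha_\xi F(\cdot;\xi)$ and $r=\gamma/(4n)$.
>
> Output the parent at the start of a uniformly random selection step.

**Lemma 3** (*Accuracy of the surrogate*). *Until a failure occurs, (4) is feasible. In each generation,*

$$\mathbb E\big[\|\nabla\hat f(z_h)-\nabla f(z_h)\|+\gamma\|\alpha\|_1\big]\le C\gamma .$$

## Heritable noise and the limits of mutation

The lemmas of this section are proved in Appendix B.

### A landscape of gates

Fix an integer $D$ with $2\le2^D\le T$, and let $n_0=\lfloor n/3\rfloor$. Split $x$ into blocks $y_0,y_1,\dots,y_{2D},w$, ignoring leftover coordinates. The blocks $y_0$ and $w$ have dimension $n_0$, and the others have dimension $\lfloor n/(6D)\rfloor$. Block $0$ has height $0$, and blocks $2k-1$ and $2k$ have height $k$. A block $b$ of height $k$ has scale $\ell^{(b)}=2^k/(k+1)^2$.

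We define binary trees whose internal nodes are called *gates*. The tree $\mathcal T_0$ is one gate in block $0$ with two leaves. The root of $\mathcal T_k$ is a gate in block $2k$. Its right child is a leaf, and its left child is a gate in block $2k-1$ whose children are two copies of $\mathcal T_{k-1}$.

The tree $\mathcal T_D$ has $J=3\cdot2^D-2$ gates, of which $2^D$ lie in block $0$. Number gates and leaves from left to right, so that gate $i$ lies between leaves $i$ and $i+1$. For gate $i$, let $\ell_i$ be the scale of its block and $\bar y_i$ the block divided by $\ell_i$. Give it an independent *key* $u_i\sim\mathcal N(0,I/\dim\bar y_i)$, and put $t_i=\|\bar y_i-u_i\|$. We say that $x$ *touches* gate $i$ if $t_i<1/2$.

Fix smooth functions on $[0,\infty)$ as follows.

- $\vartheta$ is nonincreasing, equals $1$ on $[0,1/8]$, and vanishes exactly on $[1/4,\infty)$.
- $\pi$ is nonincreasing, is constant near $0$, vanishes on $[1/2,\infty)$, and has $\pi'\le-5$ on $[1/8,1/4]$.
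- $\varphi$ is nondecreasing and $1$-Lipschitz, with $\varphi(t)=t$ on $[0,2]$, and is constant on $[3,\infty)$.

Put $Q(y)=\int_0^{\|y\|}\varphi$, $\Phi=\nabla Q$ and $\theta_i=\vartheta(t_i)$. Assign a function to each node by

$$\begin{aligned}\text{leaf }i&:\quad-C_1\sum_{j<i}\ell_j-\ell_i\langle u_i,\Phi(\bar y_i)\rangle,\\ \text{gate }i&:\quad(1-\theta_i)f_{\rm left}+\theta_if_{\rm right}-\ell_i\pi(t_i).\end{aligned} \tag{6}$$

Here $f_{\rm left}$ and $f_{\rm right}$ are the functions of the children, and $C_1$ is a large constant. The inner-product term is the *hint* for gate $i$, and is omitted at leaf $J+1$. Let $f_U$ be the function of the root plus $\sum_b\ell^{(b)}Q(y_b/\ell^{(b)})$.

**Lemma 4** (*Geometry*). *Suppose all keys have norm at most $3/2$. Then $f_U$ is $C$-smooth, $\|\nabla f_U\|\le CD^3$, and $f_U(0)-\inf f_U\le C2^D$. Also $\|\nabla f_U(x)\|\ge1/4$ unless $x$ touches gate $J$.*

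### The cost of one gate

The function $f_U$ ignores $w$. For $\nu\ge1$, define *heritable noise* by

$$F(x;\xi)=f_U(x)+\nu\Big(w_\xi-\frac1{n_0}\sum_{l=1}^{n_0}w_l\Big),\qquad\xi\text{ uniform on }\{1,\dots,n_0\}. \tag{7}$$

This noise is linear, so perturbation reuse cancels it exactly in the correction term of PVRE. A mutation, however, cannot move the $y$-blocks without also moving $w$, and the change passes to all descendants.

To bound $N_{\rm rec}$ we also use *key noise*, following [7]. In the hints of the block-$0$ gates only, replace $u_i$ by $u_i+\nu\xi^{(i)}$. The components $\xi^{(i)}\sim\mathcal N(0,I/n_0)$ are independent, and each is reset to zero if its norm exceeds $2$.

Let $\tau_i$ be the first time at which some individual touches a gate of index at least $i$, and let $\tau_0=0$. These times are nondecreasing in $i$.

**Lemma 5** (*Cost of a gate*). *Consider an algorithm with budget $N\le(nT)^3$, run against random keys. Every gate $i$ in block $0$ satisfies*

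$$\mathbb P\big(\tau_i\le\min\{N,\tau_{i-1}+B\}\big)\le1/50$$

*in each of the following cases:*

*(a) the noise is heritable, the algorithm is mutation-only, and $B=\lfloor cn\min\{\nu^2,n/\Lambda\}\rfloor$;*

*(b) the noise is key noise, recombination is allowed, and $B=\lfloor cn\nu^2\rfloor$.*

## Main results

Appendix C combines the lemmas into the following characterization.

**Theorem 1.** *Under Assumptions 1 to 3 and condition (3), with $T=\Delta L/\epsilon^2$ and $s=\sigma/\epsilon$,*

$$c\,nT\min\Big\{s^2,\ s+\frac n\Lambda\Big\}\ \le\ N_{\rm mut}\ \le\ C\,nT\min\big\{s^2,\ \Lambda^8(s+n)\big\},$$

$$c\,nTs\ \le\ N_{\rm rec}\ \le\ C\,nTs .$$

**Remark** (*The value of recombination*). Up to powers of $\Lambda$, there are three regimes.

| Dimension | $N_{\rm mut}$ | $N_{\rm mut}/N_{\rm rec}$ |
|---|---|---|
| $n\le\sigma/\epsilon$ | $n\Delta L\sigma/\epsilon^3$ | $1$ |
| $\sigma/\epsilon\le n\le\sigma^2/\epsilon^2$ | $n^2\Delta L/\epsilon^2$ | $n\epsilon/\sigma$ |
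| $n\ge\sigma^2/\epsilon^2$ | $n\Delta L\sigma^2/\epsilon^4$ | $\sigma/\epsilon$ |

For $n\ge\Lambda s^2$ the last row is tight up to constants. One parent, one offspring and a fresh minibatch per step are then optimal among all mutation-only algorithms. For fixed $n$, the benefit of recombination is not monotone in the noise: it peaks at about $\sqrt n$ when $\sigma/\epsilon\approx\sqrt n$.

## Related work

On bit strings, operators with several parents provably lower unbiased black-box complexity [5, 8]. Friedrich et al. [9] separate two particular algorithms, one with recombination and one without, under additive noise. Brandenberger et al. [10] show that recombination can be necessary in a model with guided operators. In continuous spaces, Arnold and Beyer [11] analyze a particular recombining strategy on a noisy sphere, and Jägersküpper [12] proves lower bounds for noiseless search with isotropic sampling. To our knowledge, no earlier result determines the mutation-only complexity of (1) or achieves the exponent $3$ by mutation alone.

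Zhang et al. [7] prove an $\Omega(n\epsilon^{-4})$ lower bound for unrestricted zeroth-order algorithms on a ball. Xia and Yuan [13] prove one on $\mathbb R^n$ for $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Both impose the smoothness bound only on the mean. Their conclusion fails under Assumption 2, where $O(n\epsilon^{-3})$ is attainable.

From [7] we take key noise and the use of a Gaussian posterior in a truncated run. Hidden chains and the rescaling that gives the exponent $3$ come from [14, 15]. Gated wells appear in [13], and multiscale hard instances in low dimension appear in [16]. The new ingredient of our lower bound is the analysis of heritable noise on a family tree.

Algorithm 1 borrows nested anchors from [17] and determinant doubling from barycentric spanners [18]. Replacing a batch by a weighted subset with the same gradient appears in [19]. These methods all work in a common coordinate system, which is unavailable here.

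## Conclusion

Mutation and selection achieve the variance-reduced rate up to dimension about $\sigma/\epsilon$, and lose all of its advantage by dimension about $\sigma^2/\epsilon^2$. The lower bound concerns isotropic Gaussian mutation with selection that cannot read coordinates. A polylogarithmic gap remains for $n<\Lambda s^2$. Unlike PVRE, Algorithm 1 needs the problem parameters. Its internal convex programs are not charged in our cost model, and we have not tested it numerically.

## Appendix A. Proofs of Lemmas 1 to 3

### Proof of Lemma 1

Let $\delta$ and $\hat\delta$ be the increments of $f$ and $\hat f$ from $x$ to $x+rv$. Checking the possible signs gives

$$f(x^+)-f(x)=\delta\,\mathbf 1_{\hat\delta<0}\le\min\{0,\delta\}+|\delta-\hat\delta|.$$

By smoothness,

$$\mathbb E\min\{0,\delta\}\le-\frac{r\|\nabla f(x)\|}{\sqrt{2\pi}}+\frac{nr^2}2,\qquad\mathbb E|\delta-\hat\delta|\le r\|\nabla\hat f(x)-\nabla f(x)\|+\frac{(1+A)nr^2}2 .$$

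Adding these bounds proves the lemma. ∎

### Two sampling inequalities

Let $b(\xi)$ be a fixed vector function and $\mathcal B$ a fresh batch of size $k$. Symmetrization and contraction [21] give

$$\mathbb E\sup_{\|y\|\le1}(P-P_{\mathcal B})|\langle y,b\rangle|\le2\sqrt{P\|b\|^2/k}. \tag{8}$$

The matrix Chernoff bound [20] concerns $k$ independent positive semidefinite matrices with mean $I$ and norm at most $R$. It says that their average dominates $I/2$ except with probability at most $\dim\cdot e^{-k/(8R)}$. Suppose $\|b\|^2\le2$ and $0<\lambda\le1$. Applying this bound to $bb^\top+\lambda I$, normalized by its mean, gives

$$P[bb^\top]\preceq2P_{\mathcal B}[bb^\top]+\lambda I \tag{9}$$

except with probability at most $\dim(b)\,e^{-k\lambda/24}$.

### Failure events

A *failure* is one of the following.

1. Some $V_j$ has a singular value outside $[1-\beta,1+\beta]$.
2. The parent moves farther than $\gamma$ from its position at the start of the generation.
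3. Inequality (9) fails for $\mathcal B_j^3$, $\lambda=200\Lambda/k_j$ and the function $b_j$ defined below.

By Proposition 1, the first event has probability at most $2e^{-n}$ per rebuild. Except with the same probability, the $n$ vectors used for selection in a generation form a matrix of norm at most $4\sqrt n$. Every subset sum then has norm at most $4n$, which excludes the second event. The third has probability at most $(m+n)e^{-8\Lambda}$ per rebuild. By (3), the total over the run is at most $1/20$.

Before a failure, $\|v_l\|\le1.1\sqrt p$. Smoothness then gives, for every $\xi$ and all current levels $i\le j$,

$$\|a_j-V_jX_j\|\le\eta p=\gamma/m,\qquad\|X_i-X_j\|\le q_i. \tag{10}$$

We also use $h\le2\Lambda$, $s\le q_0\le2s$ and $k_j\le(nT)^3$.

### Proof of Lemma 2

*Coverage.* Each addition to $S_j$ at least doubles $\det W$, and $\det W\le(1+k_j^3s^2)^p$. Hence $|S_j|\le m$.

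The matrix $W$ only increases. At each point of the scan, the conditional probability of an addition is therefore at least $P(E_j^c\cap\{\|a_j\|\le k_js\})$. Summing over the scan bounds the expectation of this quantity by $m/k_j$. Markov's inequality gives $P(\|a_j\|>k_js)\le4/k_j^2$. Thus

$$\mathbb EP(E_j^c)\le2m/k_j,\qquad\mathbb E|O_j|\le2m,\qquad\mathbb E|R_j|\le k_j+3m(h+1)\le Ck_j .$$

If $\xi\in E_j$, then $a_j(\xi)=\sum_{\xi'\in S_j}c_{\xi'}a_j(\xi')+\rho$ with $\|c\|^2+\|\rho\|^2\le1$. By (10),

$$\Big\|X_j(\xi)-\sum_{\xi'\in S_j}c_{\xi'}X_j(\xi')\Big\|\le\frac{1+(1+\sqrt m)\gamma/m}{1-\beta}\le3 .$$

Let $G_j$ be the matrix with columns $X_j(\xi')$ for $\xi'\in S_j$, followed by the columns of $3I_n$. We have shown that $X_j=G_jb_j$ on $E_j$ for a function $b_j$ with $\|b_j\|^2\le2$. Set $b_j=0$ outside $E_j$. This function is independent of $\mathcal B_j^3$.

*Covered samples.* By (9),

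$$P\big[\|ZX_j\|^2\mathbf 1_{E_j}\big]\le2t^2+\lambda\|ZG_j\|_F^2\le2t^2+\frac{200\Lambda}{k_j}(mt^2+9n)\le C(t^2+\gamma^2).$$

*Uncovered samples.* Let $\Omega_0=E_0^c$ and $\Omega_i=E_{i-1}\setminus E_i$ for $i\ge1$. Then $E_j^c\subseteq\bigcup_{i\le j}\Omega_i$. Define

$$Y_0=\sup_{\|y\|\le1}(P-P_{\mathcal B_0^3})\big[|\langle y,X_0\rangle|\mathbf 1_{\Omega_0}\big],\qquad Y_i=\sup_{\|y\|\le1}(P-P_{\mathcal B_i^3})\big[|\langle y,b_{i-1}\rangle|\mathbf 1_{\Omega_i}\big].$$

These variables are nonnegative. By (8) and Jensen's inequality, $\mathbb EY_0\le2\sqrt{s/K}$ and $\mathbb EY_i\le4\sqrt m/k_i$.

Take a unit vector $u$ and put $\delta=Z^\top u$. For $1\le i\le j$, (10) gives $|\langle\delta,X_{i-1}\rangle|\le t+q_{i-1}$ on $R_j$. Since $S_{i-1}\subseteq R_j$, it follows that $\|G_{i-1}^\top\delta\|\le\sqrt{2m}\,(t+q_{i-1})$. The samples of $\mathcal B_i^3$ in $\Omega_i$ belong to $O_i\subseteq R_j$. Therefore

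$$P\big[|\langle\delta,X_j\rangle|\mathbf 1_{\Omega_i}\big]\le q_{i-1}P(E_i^c)+(t+q_{i-1})\Big(\frac{|O_i|}{k_i}+\sqrt{2m}\,Y_i\Big).$$

In the same way,

$$P\big[|\langle\delta,X_j\rangle|\mathbf 1_{\Omega_0}\big]\le q_0P(E_0^c)+(t+q_0)\frac{|O_0|}{k_0}+Y_0 .$$

Sum these bounds, use $t+q_i\le q_i(1+t/q_j)$ for $i\le j$, and maximize over $u$. This proves the last claim with

$$\Gamma_j=Y_0+2\sum_{i=0}^jq_i\Big(P(E_i^c)+\frac{|O_i|}{k_i}\Big)+2\sqrt{2m}\sum_{i=1}^jq_iY_i .$$

Finally, $\mathbb E\Gamma_j\le2\sqrt{s/K}+Chm/K\le C\gamma/h$. ∎

### Proof of Lemma 3

Write $q=q_{j-1}$. For any $M$ with $\|M\|\le1+3\beta$, the matrix $Z=V_j-MV_{j-1}$ has norm at most $3$. By (10),

$$\|a_j-Ma_{j-1}-ZX_{j-1}\|\le2q\quad\text{for every }\xi. \tag{11}$$

The choice $M=V_jV_{j-1}^+$, with the pseudoinverse, has norm at most $(1+\beta)/(1-\beta)\le1+3\beta$ and gives $Z=0$. So (4) is feasible.

Now take $M=M_j$ and put $\rho=a_j-M_ja_{j-1}$. By (4) and (11), $\|ZX_{j-1}\|\le4q$ on $R_{j-1}$. Lemma 2, applied to $Z/3$, yields

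$$P\big[\|\rho\|^2\mathbf 1_{E_{j-1}}\big]\le Cq^2,\qquad\big\|P\big[\rho\mathbf 1_{E_{j-1}^c}\big]\big\|\le C\Gamma_{j-1}+2qP(E_{j-1}^c).$$

By (5),

$$d_j-Pa_j=M_j(d_{j-1}-Pa_{j-1})+(P_{\mathcal B_j^1}-P)\big[\rho\mathbf 1_{E_{j-1}}\big]-P\big[\rho\mathbf 1_{E_{j-1}^c}\big].$$

The batch $\mathcal B_j^1$ is independent of $\rho$ and $E_{j-1}$. The middle term therefore has expected norm at most $Cq/\sqrt{k_j}\le C\gamma/h$. With $e_j=\|d_j-Pa_j\|$ we obtain

$$\mathbb Ee_j\le(1+3\beta)\mathbb Ee_{j-1}+C\gamma/h,\qquad\mathbb Ee_0\le2s/\sqrt{k_0}\le C\gamma/h .$$

Since $(1+3\beta)^h\le2$, it follows that $\mathbb Ee_h\le C\gamma$.

Next apply Lemma 2 at level $h$, where $q_h=1$, to $Z=\delta^\top$. For all $\|\delta\|\le1$,

$$\langle\delta,\nabla f(z_h)\rangle\le(C+\Gamma_h)\max_{\xi\in R_h}|\langle\delta,X_h(\xi)\rangle|+C\gamma+\Gamma_h .$$

By convex separation, there are weights $\alpha'$ with $\|\alpha'\|_1\le C+\Gamma_h$ and $\|\sum\alpha'_\xi X_h(\xi)-\nabla f(z_h)\|\le C\gamma+\Gamma_h$. By (10), the minimum in step 2 is therefore at most $C(\gamma+\Gamma_h+e_h)$. For the minimizer $\alpha$, (10) also gives

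$$(1-\beta)\|\nabla\hat f(z_h)-\nabla f(z_h)\|\le\Big\|\sum\alpha_\xi a_h(\xi)-d_h\Big\|+\gamma\|\alpha\|_1+e_h+\gamma .$$

Taking expectations proves the lemma. ∎

## Appendix B. Proofs of Lemmas 4 and 5

### Proof of Lemma 4

We have $\|\Phi\|\le3$ and $\|\nabla\Phi\|\le1$, and $\nabla\Phi$ is $C$-Lipschitz. The gradients of $\theta_i$ and $\pi(t_i)$ are bounded by $C/\ell_i$, and their Hessians by $C/\ell_i^2$. None of these constants depends on the dimension.

*Values.* Consider a gate $i$ of height $k$. The hints below it belong to gates of height at most $k+1$, so they are bounded by $C\ell_i$. The scales along any downward path from it sum to at most $C\ell_i$. Hence

$$f_{\rm left}\ge-C_1\sum_{j<i}\ell_j-C\ell_i,\qquad f_{\rm right}\le-C_1\sum_{j\le i}\ell_j+C\ell_i,$$

with $C$ independent of $C_1$. Fix $C_1\ge2C$. The scales of all gates in the subtree sum to at most $\sum_{l\le k}2\cdot2^k/(l+1)^2\le4\cdot2^k$. Therefore

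$$0\le f_{\rm left}-f_{\rm right}\le C2^k. \tag{12}$$

Likewise, the function of the root is bounded in absolute value by $C2^D$. Since $Q\ge Q(0)=0$, the bound on the gap follows.

*Derivatives.* Suppose both children have gradient norm at most $G$ and are $A$-smooth. By (6) and (12), the corresponding bounds for the gate are

$$G+C\Big(\frac{2^k}{\ell_i}+1\Big)\qquad\text{and}\qquad A+C\Big(\frac{G+1}{\ell_i}+\frac{2^k}{\ell_i^2}\Big).$$

By induction, $G\le C(k+1)^3$. The increments of $A$ are then at most $C(k+1)^52^{-k}$, which is summable. The $Q$-terms add at most $3\sqrt{2D+1}$ to the gradient norm and a constant to the smoothness.

*Stationary points.* Starting at the root, go left when $\theta_i(x)=0$ and right when $\theta_i(x)=1$. At these gates $\nabla\theta_i(x)=0$, so the discarded subtree contributes nothing to $\nabla f_U(x)$. The gates along the walk lie in distinct blocks. Write $e=(\bar y_i-u_i)/t_i$.

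Suppose the walk stops at a gate $i$ with $0<\theta_i<1$. Then $1/8<t_i<1/4$. Differentiate in direction $e$ within its block. The derivative of $\theta_i$ contributes a nonnegative amount by (12), and the $\pi$-term contributes at least $5$. The only term below gate $i$ that depends on this block is the hint at leaf $i$, which contributes at least $-3/2$. The $Q$-term contributes at least $-3$. The total is at least $1/2$.

Suppose instead that the walk ends at leaf $i\le J$. It then turned left at gate $i$, so $t_i\ge1/4$. The gradient in the block of gate $i$ is

$$\Phi(\bar y_i)-\nabla\Phi(\bar y_i)u_i+|\pi'(t_i)|\,e .$$

If $\|\bar y_i\|\le2$, this equals $(t_i+|\pi'(t_i)|)e$. Otherwise $t_i>1/2$, the last term vanishes, and the norm is at least $2-3/2$. In both cases the norm is at least $1/4$.

The only remaining possibility is leaf $J+1$, in which case $x$ touches gate $J$. ∎

### Proof of Lemma 5

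*Step 1: reduction to a Gaussian experiment.* Draw a mutation vector in advance for each of the $N$ time steps. Define the *truncated run* by setting $\theta_j\equiv0$ and $\pi(t_j)\equiv0$ in (6) for all $j\ge i$. It agrees with the true run through time $\tau_i$. It thus suffices to bound the probability that the truncated run touches a gate $j\ge i$ by time $\min\{N,\tau_{i-1}+B\}$.

Leaf $j$ lies in the right subtree of gate $j-1$. So the truncated objective is

$$f^0(x)-\langle u_i,\Psi(x)\rangle,\qquad\Psi(x)=\Phi(y_0)\prod_j\theta_j(x),$$

where the product runs over the ancestors $j<i$ of leaf $i$. Both $f^0$ and $\Psi$ involve only the keys $u_1,\dots,u_{i-1}$. The map $\Psi$ is $C$-Lipschitz because the reciprocal scales are summable. If $i>1$, it vanishes at points that do not touch gate $i-1$. Consequently, the run through time $\tau_{i-1}$ does not depend on $u_i$, and at most one individual present at that time has $\Psi\ne0$.

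If $x$ touches gate $j$ and $\|u_j\|\ge3/4$, then

$$\langle u_j,\bar y_j/\|\bar y_j\|\rangle\ge\sqrt{\|u_j\|^2-1/4}>1/2. \tag{13}$$

Every block has dimension at least $cC_0\Lambda$, and the truncated run is independent of $u_j$ for $j>i$. Gaussian tails and a union bound show that, except with probability $1/1000$, all keys have norm in $[3/4,3/2]$ and no gate $j>i$ is touched.

For gate $i$, put $g=\sqrt{n_0}\,u_i$. In each case below we condition on side information independent of $g$. The answers in the $B$ steps after $\tau_{i-1}$ then become affine functions of $g$ and of independent Gaussian noise, with coefficients determined by earlier answers. The answers also determine the $y$-blocks of all individuals.

By induction on the answers, the posterior is the Gaussian law that would result if the realized coefficients had been fixed in advance. Let $\Sigma\preceq I$ be the posterior covariance of $g$, and call $\operatorname{tr}(I-\Sigma)$ the *explained variance*. We will show that it is at most $n_0/1000$ for every realized set of coefficients.

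Given this bound, the posterior mean $\hat u$ of $u_i$ satisfies $\mathbb E\|\hat u\|^2\le1/1000$. Hence $\mathbb P(\|\hat u\|>1/4)\le16/1000$. For each individual, the posterior probability that $\langle u_i-\hat u,y_0/\|y_0\|\rangle>1/4$ is at most $e^{-n_0/32}$. By (13), the total probability is at most $18/1000$. Each of the next two steps discards one further event of probability at most $1/1000$, so the lemma follows.

From now on the coefficients are fixed. Revealing further linear observations can only increase the explained variance. Suppose we observe the projection of $g$ on a subspace of dimension $k$, together with values $\langle\phi_l,g\rangle$ under independent Gaussian noise of variance at least $\omega^2$. On the orthogonal complement, $\Sigma=(I+H)^{-1}$ with $H\succeq0$ and $\operatorname{tr}H\le\sum_l\|\phi_l\|^2/\omega^2$. Therefore

$$\operatorname{tr}(I-\Sigma)\le k+\omega^{-2}\sum_l\|\phi_l\|^2. \tag{14}$$

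*Step 2: heritable noise.* Condition on the private randomness, the other keys, all data samples, and all mutation vectors through time $\tau_{i-1}$. Condition also on the coordinates outside $w$ of all later mutation vectors. The remaining noise consists of their $w$-coordinates.

Put $\mu=\lfloor n/\Lambda\rfloor$. Discard the event that (2) fails for the coordinates outside $w$. The factor on the right of (2) is at most $Cn$.

The at most $B$ new individuals form a forest whose roots are the individuals present at time $\tau_{i-1}$. Some residue class of depths modulo $\mu$ contains at most $B/\mu$ new individuals. Call these individuals and all roots *landmarks*. The values of $\Psi$ at the landmarks span a subspace of dimension at most $1+B/\mu$. Reveal the projection of $g$ on this subspace, and let $\Pi$ project on its orthogonal complement.

If $a$ is a proper ancestor of $b$, let $r_{ab}^2=\sum r_e^2$, summing the squared mutation radii along the path between them. We claim that

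$$\|\Pi(\Psi(b)-\Psi(a))\|^2\le Cn\,r_{ab}^2. \tag{15}$$

A path without landmarks has at most $\mu$ edges, so (15) follows from (2) and the Lipschitz bound on $\Psi$. Otherwise let $a'$ and $b'$ be the first and last landmarks on the path. Then $\Pi\Psi(a')=\Pi\Psi(b')=0$. The segments from $a$ to $a'$ and from $b'$ to $b$ have at most $\mu$ edges each, and the same argument applies to them.

Fix a data value $\xi\in\{1,\dots,n_0\}$. Take the new individuals evaluated with this value, add the roots, and close the set under lowest common ancestors within each tree. This at most doubles the number of non-root members. Join each non-root member $b$ to its nearest proper ancestor $a$ in the set. For fixed $\xi$ these paths are edge-disjoint. Over all $\xi$ there are at most $2B$ of them.

The values at the roots are now known. All answers are therefore determined by the normalized increments $(F(b;\xi)-F(a;\xi))/r_{ab}$ along these paths, which we reveal. Up to known terms, increment $l$ equals

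$$\langle\phi_l,g\rangle+\nu\sum_ec_{l,e}(w_{e,\xi}-\bar w_e),\qquad\phi_l=-\frac{\Pi(\Psi(b)-\Psi(a))}{\sqrt{n_0}\,r_{ab}} .$$

Here $w_e\sim\mathcal N(0,I_{n_0})$ is the $w$-part of mutation $e$, and $\bar w_e$ is the mean of its coordinates. The unit vector $c_l$ has entries $r_e/r_{ab}$ on the path and zero elsewhere. By (15), $\|\phi_l\|\le C$.

The noise covariance of increments $l,l'$ with data values $\xi,\xi'$ is $\nu^2\langle c_l,c_{l'}\rangle(\mathbf 1_{\xi=\xi'}-1/n_0)$. Distinct paths with the same data value are edge-disjoint. The noise covariance matrix is thus

$$\nu^2(I-\mathcal K/n_0),\qquad\mathcal K=(\langle c_l,c_{l'}\rangle)_{l,l'}\succeq0,\qquad\operatorname{tr}\mathcal K\le2B .$$

Rotate the increments to an eigenbasis of $\mathcal K$. This makes their noises independent and preserves $\sum_l\|\phi_l\|^2\le CB$. At most $4B/n_0$ eigenvalues exceed $n_0/2$, and we reveal the signal in those coordinates exactly. Every other coordinate has noise variance at least $\nu^2/2$. By (14), the explained variance is at most

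$$1+\frac B\mu+\frac{4B}{n_0}+\frac{CB}{\nu^2}.$$

For $B\le cn\min\{\nu^2,n/\Lambda\}$ and small $c$, this is at most $n_0/1000$.

*Step 3: key noise.* Index the samples in order of first use. Except with probability $Ne^{-cn}$, no component $\xi^{(i)}$ among the first $N$ samples is reset. We may therefore analyze the run in which these components are exactly Gaussian.

Condition on all randomness other than $u_i$ and these components. The run through $\tau_{i-1}$ is then determined. The later evaluations of one sample are equivalent to an orthogonal projection of $g+\nu\sqrt{n_0}\,\xi^{(i)}$. The ranks of these projections sum to at most $B$. By (14), the explained variance is at most $B/\nu^2\le n_0/1000$. ∎

## Appendix C. Proof of Theorem 1

*Upper bounds for mutation.* In Algorithm 1 the surrogate is $\|\alpha\|_1$-smooth. Before a failure, the parent stays within $\gamma$ of $z_h$. The gradient error of the surrogate thus exceeds its value at $z_h$ by at most $(1+\|\alpha\|_1)\gamma$.

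Let $x$ be the parent at a given selection step, and let $\mathcal G$ be the event that no failure precedes that step. Since $nr=\gamma/4$, Lemmas 1 and 3 give

$$\mathbb E\big[(f(x^+)-f(x))\mathbf 1_{\mathcal G}\big]\le-\frac r3\,\mathbb E\big[\|\nabla f(x)\|\mathbf 1_{\mathcal G}\big]+Cr\gamma .$$

Over the $n\lceil T/\gamma^2\rceil$ steps, the left sides sum to at least $-T$. The average of $\mathbb E[\|\nabla f(x)\|\mathbf 1_{\mathcal G}]$ is therefore at most $C\gamma$. Fix $\gamma$ so that this is at most $1/10$. The output then has gradient norm above $1$ with probability at most $1/10+1/20$.

By Lemma 2, a rebuild of level $j$ has expected cost $O(pk_j)$, and it occurs $O(T/q_j)$ times. Steps 2 and 3 have expected cost $O(pK)$ per generation. The total is $O(ThpK)=O(nT\Lambda^8(n+s))$. Halting at ten times this bound adds at most $1/10$ to the error probability.

Alternatively, use the average of $\lceil s^2/\gamma^2\rceil$ fresh samples as the surrogate at each step. It is $1$-smooth and has expected gradient error at most $\gamma$. The same summation gives the bound $O(nTs^2)$.

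*Upper bound with recombination.* This is the argument of [2], which we include to check that it fits Definition 1. Mutating $0$ produces a Gaussian vector, recombination with $0$ produces scalar multiples, and doubling a midpoint produces sums. Each linear vector operation therefore costs $O(1)$.

Let $\eta=1/(10n)$ and $f_\eta(x)=\mathbb Ef(x+\eta v)$. This function is $1$-smooth, has gap at most $T+1$, and satisfies $\|\nabla f_\eta-\nabla f\|\le1/10$. The estimator

$$g(x)=\frac{F(x+\eta v;\xi)-F(x-\eta v;\xi)}{2\eta}\,v$$

is unbiased for $\nabla f_\eta(x)$ [22]. Smoothness gives $\mathbb E\|g(x)\|^2\le C_2ns^2$ for an absolute constant $C_2$. With shared $(v,\xi)$, we have $g(x)-g(x')=\psi(v)v$, where $\psi$ is odd and $\|x-x'\|$-Lipschitz. As in [23], Gaussian concentration gives $\mathbb E\psi^4\le C\|x-x'\|^4$. Enlarging $C_2$, we obtain $\mathbb E\|g(x)-g(x')\|^2\le C_2n\|x-x'\|^2$.

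Put $q=\lceil s\rceil$ and $b=\lceil400C_2nq\rceil$, and iterate $x_{t+1}=x_t-d_t/2$. At the start of each epoch of $q$ steps, let $d_t$ average $bq$ fresh estimators. At other steps, add to $d_{t-1}$ the average of $b$ fresh differences $g(x_t)-g(x_{t-1})$. The error $e_t=d_t-\nabla f_\eta(x_t)$ satisfies

$$\mathbb E\|e_t\|^2\le\frac1{400}+\frac1{1600q}\sum_{t'}\mathbb E\|d_{t'}\|^2,$$

where $t'$ runs over the earlier steps of the epoch. By smoothness,

$$f_\eta(x_{t+1})\le f_\eta(x_t)-\tfrac14\|\nabla f_\eta(x_t)\|^2-\tfrac18\|d_t\|^2+\tfrac14\|e_t\|^2 .$$

Summing over $O(T)$ steps shows that a uniformly random iterate has $\mathbb E\|\nabla f_\eta\|^2\le1/100$. Hence $\mathbb E\|\nabla f\|\le1/5$, and Markov's inequality gives success probability at least $4/5$. The cost is $O(Tb+bq)=O(nTs)$.

*Lower bounds.* Take either case of Lemma 5 with $\nu=cs$, and a budget $N=2^{D-1}B$. Call a block-$0$ gate *fast* if the event in that lemma occurs. If $\tau_J\le N$, each block-$0$ gate that is not fast has $\tau_i-\tau_{i-1}>B$. At least half of the $2^D$ block-$0$ gates must then be fast. By Markov's inequality, $\mathbb P(\tau_J\le N)\le1/25$.

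All keys have norm at most $3/2$ with probability at least $0.99$. By Lemma 4, there is therefore a fixed choice of such keys for which the output has $\|\nabla f_U\|<1/4$ with probability below $1/10$.

It remains to rescale. With heritable noise, every sample function is $A$-smooth with $A=C$, and has gradient norm at most $CD^3+\nu$.

With key noise, $F-f_U$ is computed by the gate rule (6) without the $\pi$-terms. Its leaf functions and their first two derivatives are bounded by $C\nu$, and so are the values at all gates. The derivative recursion in the proof of Lemma 4 then has summable increments. Hence $A=C\nu$, and the gradient norm is at most $C(D^3+\nu)$.

In both cases $\mathbb EF=f_U$. The functions $25A\,F(x/(5A);\xi)$ are $1$-smooth, and their gradients are five times those of $F$. By (3), these gradients have norm at most $s$ when the constant in $\nu=cs$ is small. The gap is at most $CA2^D$. We choose the largest $D$ for which this is at most $T$. By (3), $D\ge1$ and $2^D\ge cT/A$.

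A $1$-stationary point of the rescaled problem corresponds to $\|\nabla f_U\|\le1/5$, and dilation preserves the operations of Definition 1. The two cases of Lemma 5 thus give

$$N_{\rm mut}\ge c\,nT\min\{s^2,n/\Lambda\},\qquad N_{\rm rec}\ge c\,\frac Ts\,ns^2=c\,nTs .$$

Finally, $N_{\rm mut}\ge N_{\rm rec}$ and $\max\{s,\min\{s^2,n/\Lambda\}\}\ge\frac12\min\{s^2,s+n/\Lambda\}$. This completes the proof. ∎
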